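\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

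\begin{document}

\title{Endogenous common noise in the large-population limit of controlled backward stochastic differential equations with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner controls $N$ backward stochastic differential equations (BSDEs) that have independent noises and interact through their empirical law. The generator is Lipschitz. The cost is continuous in the state, control and law, bounded below, coercive in the control and of quadratic growth. The total martingale part carries a deterministic nonnegative weight, while the generator, running cost and terminal state may depend measurably on the agent's Brownian path. Without any convexity assumption, we prove that the optimal values converge as $N\to\infty$ and identify the limit. It is the value of a conditional mean-field BSDE control problem with one common Brownian motion and a private initial label, although neither appears in the data. An explicitly solved example shows that this limit can be strictly smaller than the value of the usual mean-field BSDE control problem. The two values agree for affine dynamics and convex costs with interaction through the means. For the linear-quadratic problem with random coefficients, nonnegative weights and a uniformly positive control weight, the error is $O(1/N)$.
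\end{abstract}

\noindent\textbf{Keywords}: mean-field control, backward stochastic differential equation, random coefficients, large-population limit, common noise, propagation of chaos.

\noindent\textbf{AMS Subject Classification}: 49N80, 60H10, 93E20, 49N10.

\section{Introduction}

Fix $T>0$ and let $W$ be a one-dimensional Brownian motion with its augmented natural filtration. A square-integrable progressively measurable control $u$, with values in a closed set $U\subset\RR^m$, acts on the mean-field BSDE
\begin{equation}\label{eq:MF}
\left\{\begin{aligned}
dY(s)&=f(s,W,\Theta(s),\mu(s))\,ds+Z(s)\,dW(s),\qquad Y(T)=\xi(W),\\
\Theta(s)&=(Y(s),Z(s),u(s)),\qquad \mu(s)=\Law(\Theta(s)).
\end{aligned}\right.
\end{equation}
Here $Y$ and $Z$ take values in $\RR^n$, and the coefficients are random through their dependence on the past of $W$. With $\nu=\Law(Y(0))$, the cost is
\begin{equation}\label{eq:cost}
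J(u)=\EE\Big\{g(Y(0),\nu)+\int_0^T\big[L(s,W,\Theta(s),\mu(s))+\langle S(s)Z(s),Z(s)\rangle\big]ds\Big\}.
\end{equation}

\textbf{Problem (MF).} Minimize $J$. Denote the infimum by $V$.

\medskip
This problem is meant to describe a large population. Let $W^1,\dots,W^N$ be independent Brownian motions, and let $u^1,\dots,u^N$ be controls adapted to their joint filtration. The state of agent $i$ solves
\begin{equation}\label{eq:N}
\left\{\begin{aligned}
dY^i(s)&=f(s,W^i,\Theta^i(s),\mu^N(s))\,ds+\sum_{j=1}^NZ^{ij}(s)\,dW^j(s),\qquad Y^i(T)=\xi(W^i),\\
\Theta^i(s)&=(Y^i(s),Z^{ii}(s),u^i(s)),\qquad \mu^N(s)=\frac1N\sum_{j=1}^N\delta_{\Theta^j(s)}.
\end{aligned}\right.
\end{equation}
With $\nu^N=\frac1N\sum_j\delta_{Y^j(0)}$, the average cost is
\[
J_N(u)=\frac1N\sum_{i=1}^N\EE\Big\{g(Y^i(0),\nu^N)+\int_0^T\Big[L(s,W^i,\Theta^i,\mu^N)+\sum_{j=1}^N\langle SZ^{ij},Z^{ij}\rangle\Big]ds\Big\}.
\]
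We allow $S=0$, in which case the integrands $Z^{ij}$ with $j\ne i$ are not charged.

\medskip
\textbf{Problem (N).} Minimize $J_N$. Denote the infimum by $V_N$.

\medskip
We ask whether $V_N$ converges, and whether its limit is $V$.

Linear-quadratic (LQ) control of BSDEs goes back to Lim and Zhou \cite{LZ}. Li, Sun and Xiong \cite{LSX} added mean-field terms, and Sun and Wang \cite{SW} treated random coefficients. Xiong, Xu and Yang \cite{XXY}, whose paper is our starting point, combined these two features using the multiplier method of \cite{XX}. Their problem is the LQ case of Problem (MF). They do not consider the finite population behind it.

For uncontrolled systems, the passage from \eqref{eq:N} to \eqref{eq:MF} is well understood; see Buckdahn \textit{et al.} \cite{BDLP}, Lauri\`ere and Tangpi \cite{LT}, and Gao, Hu and Wen \cite{GHW}. Large-population games and teams with controlled backward states have been studied in LQ settings, for instance by Huang, Wang and Wu \cite{HWW}, Wang, Wang and Xiong \cite{WWX}, and Si and Shi \cite{SS}. We know of no earlier result that identifies the limit of Problem (N) for a nonlinear generator and a nonconvex cost.

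For forward equations there is a general theory, and it says that optimization commutes with the limit even without convexity. This was proved by Lacker \cite{La}. It was extended to a prescribed common noise by Djete, Possama\"i and Tan \cite{DPT}, and to interaction through the controls, under a nondegeneracy condition, by Djete \cite{Dj}; see also \cite{BT}. In these works a particle is driven by its own Brownian motion and possibly by a given common one. System \eqref{eq:N} does not have this form. Read forward in time, it has a full $N\times N$ array of unbounded, possibly degenerate volatilities and an almost sure terminal constraint.

We show that the answer for backward equations is different. Let $W$ and $W^0$ be independent one-dimensional Brownian motions. Let $\vartheta$ be an independent uniform variable on $[0,1]$, which we call the label and which is known at time $0$. For controls adapted to $(\vartheta,W,W^0)$, consider
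\begin{equation}\label{eq:CN}
\left\{\begin{aligned}
dY(s)&=f(s,W,\Theta(s),\mu(s))\,ds+Z(s)\,dW(s)+Z^0(s)\,dW^0(s),\qquad Y(T)=\xi(W),\\
\Theta(s)&=(Y(s),Z(s),u(s)),\qquad \mu(s)=\Law(\Theta(s)\mid W^0).
\end{aligned}\right.
\end{equation}
Let $J_c(u)$ be the expression \eqref{eq:cost} plus $\EE\int_0^T\langle SZ^0,Z^0\rangle ds$.

\medskip
\textbf{Problem (CN).} Minimize $J_c$. Denote the infimum by $V_c$.

\medskip
Our main result, Theorem \ref{th:main}, is that $V_N\to V_c$. Its assumptions are (H1) and (H2) below: $f$ is Lipschitz, $S$ is deterministic and nonnegative, and the cost is continuous in $(\Theta,\mu)$, bounded below, coercive in $u$ and of quadratic growth. No convexity is needed, and no regularity in time or in the Brownian path. Theorem \ref{th:gap} gives an example with $V_c<V$, so Problem (MF) is in general not the limit of Problem (N). Theorem \ref{th:convex} shows that it is the limit for affine dynamics and convex costs with interaction through the means, with rate $1/N$ for the problem of \cite{XXY}.

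The reason for the gap is that the planner can use one agent's noise as a public coin. In a forward problem this only averages the costs of several strategies, so nothing is gained. A backward state, however, is a conditional expectation of the future. Tossing the coin at time $t$ averages the \emph{states} before $t$ and the \emph{costs} after $t$, and this can be strictly profitable. The harder half of the theorem says that the $N^2$ integrands $Z^{ij}$ achieve, asymptotically, nothing beyond one public Brownian motion and a private label.

Section \ref{sec2} contains the assumptions and two standard tools. The results are stated in Section \ref{sec3}, where Theorem \ref{th:main} is reduced to three lemmas. Section \ref{sec4} proves two of these lemmas and deduces the theorem. The third lemma is proved in Section \ref{sec5}. Section \ref{sec6} treats the example and the convex case.

\section{Preliminaries}\label{sec2}

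Put $\DD=\RR^n\times\RR^n\times U$. Its points are written $\theta=(y,z,u)$, and we set $\zeta=(z,u)$. We use the following notation.
\begin{itemize}
\item $\cP_1(\DD)$ is the Polish space of probability measures on $\DD$ with a first moment, under the $1$-Wasserstein distance $\cW$. We write $|\mu|=\int|\theta|\,\mu(d\theta)$ and $\bar\mu=\int\theta\,\mu(d\theta)$, and likewise on $\RR^n$.
\item $w_{[s]}=w(s\wedge\cdot)$ for $w\in C([0,T];\RR)$. This path space carries the uniform norm.
\item Matrices carry the Frobenius inner product.
\item $\tau$ is a uniform time in $[0,T]$, independent of all Brownian motions and labels.
\end{itemize}

The functions $f(s,w,\theta,\mu)$, $L(s,w,\theta,\mu)$ and $\xi(w)$ are Borel, and the first two depend on $w$ only through $w_{[s]}$. For some constants $K,\delta>0$ we assume the following.
\begin{itemize}
\item[\textbf{(H1):}] $U$ is closed, $0\in U$, $\EE|\xi(W)|^2<\infty$, $|f(s,w,0,\delta_0)|\le K$, and
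\[
|f(s,w,\theta,\mu)-f(s,w,\theta',\mu')|\le K\big(|\theta-\theta'|+\cW(\mu,\mu')\big).
\]
\item[\textbf{(H2):}] $S$ is a bounded measurable deterministic function with values in the nonnegative symmetric $n\times n$ matrices. The functions $g$ and $L(s,w,\cdot,\cdot)$ are continuous, and
\[
\delta|u|^2-K\le L(s,w,\theta,\mu)\le K(1+|\theta|^2+|\mu|^2),\qquad -K\le g(y,\nu)\le K(1+|y|^2+|\nu|^2).
\]
\end{itemize}

It is convenient to write the three problems in a single form. Each is posed on a product of \emph{private} and \emph{common} coordinates, which we call its \emph{model}.
\begin{center}
\begin{tabular}{llll}
model & private & common & driving noise $\bW$\\\hline
(MF) & $W$ & none & $W$\\
(N) & $\vartheta$, uniform on $\{1,\dots,N\}$ & $W^1,\dots,W^N$ & $(W^1,\dots,W^N)$\\
(CN) & $(\vartheta,W)$ & $W^0$ & $(W,W^0)$
\end{tabular}
\end{center}
In model (N) we put $W=W^\vartheta$, $Y=Y^\vartheta$, $u=u^\vartheta$ and $\bZ=\bZ^\vartheta$, where $\bZ^i=(Z^{i1},\dots,Z^{iN})$. Thus an expectation in this model includes the average over the agents.

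In every model, $W$ is a Brownian motion, and $\bW$ has the martingale representation property in the filtration generated by itself and the label. We write $\bZ$ for the integrand of $\bW$, and $Z$ for its column that multiplies $W$. The measure $\mu(s)$ is the law of $\Theta(s)$ given the common coordinates. It is obtained by integrating out the private ones, so it is adapted. Set
\[
\|(Y,\bZ)\|_p=\Big\|\sup_{s\le T}|Y(s)|+\Big(\int_0^T|\bZ(s)|^2ds\Big)^{1/2}\Big\|_{L^p}.
\]

The first tool is the usual $L^p$ theory of BSDEs (see \cite{BDHPS}), with constants that do not depend on $N$.

\begin{lemma}\label{lem:Lp}
Let (H1) hold and $1<p<\infty$. In any of the models, let $u$ and $r$ be progressively measurable, with $u$ valued in $U$, and let $\chi$ be a terminal value. Suppose that $|\chi|+\int_0^T(|u|+|r|)ds\in L^p$. Then
\[
dY=[f(s,W,\Theta,\mu)+r]\,ds+\bZ\,d\bW,\qquad Y(T)=\chi,
\]
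has a unique solution with $\|(Y,\bZ)\|_p<\infty$. Writing $\Delta$ for the differences between two sets of data and between their solutions, we have
\begin{align*}
\|(Y,\bZ)\|_p&\le C\Big\|1+|\chi|+\int_0^T(|u|+|r|)ds\Big\|_{L^p},\\
\|(\Delta Y,\Delta\bZ)\|_p&\le C\Big\||\Delta\chi|+\int_0^T(|\Delta u|+|\Delta r|)ds\Big\|_{L^p},
\end{align*}
where $C$ depends only on $p,n,K,T$.
\end{lemma}

\begin{proof}
Work on an interval $[t-h,t]$. If $dY=b\,ds+\bZ\,d\bW$, the inequalities of Doob and Burkholder--Davis--Gundy bound the $p$-norm of $(Y,\bZ)$ on this interval by $c\,\||Y(t)|+\int_{t-h}^t|b|ds\|_{L^p}$, where $c=c(p,n)$.

The distance $\cW(\mu(s),\mu'(s))$ is at most the conditional expectation of $|\Delta\Theta(s)|$ given the common coordinates. Hence $\|\int\cW(\mu,\mu')ds\|_{L^p}\le\|\int|\Delta\Theta|ds\|_{L^p}$. Also,
\[
\int_{t-h}^t(|\Delta Y|+|\Delta Z|)ds\le h\sup|\Delta Y|+\sqrt h\Big(\int_{t-h}^t|\Delta\bZ|^2ds\Big)^{1/2}.
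\]
So the Picard map is a contraction once $2cK(h+\sqrt h)\le\frac12$. This gives existence, uniqueness and both estimates on the interval. Iterating backward from $T$ finishes the proof.
\end{proof}

The second tool is a form of stable convergence \cite{JM}. It lets us work with coefficients that are only measurable in $(s,w)$.

\begin{lemma}\label{lem:stable}
Let $\Lambda_k\to\Lambda$ weakly on a product of two Polish spaces, and suppose that all $\Lambda_k$ have the same first marginal. Let $F$ be a Borel function with values in a Euclidean space that is continuous in its second variable. Then $\Lambda_k\circ F^{-1}\to\Lambda\circ F^{-1}$ weakly.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Choose a compact set $\mathcal K_2$ that has mass at least $1-\varepsilon$ under all the second marginals. Apply Lusin's theorem to $x\mapsto F(x,\cdot)\in C(\mathcal K_2)$. It gives a compact set $\mathcal K_1$, of mass at least $1-\varepsilon$ under the first marginal, such that $F$ is continuous on $\mathcal K_1\times\mathcal K_2$. By Tietze's theorem, $F$ agrees with a continuous function outside a set of mass at most $2\varepsilon$ under $\Lambda$ and under every $\Lambda_k$. Let $k\to\infty$ and then $\varepsilon\to0$.
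\end{proof}

We shall often drop the state equation and restore it afterwards. A \emph{plan} in a model is a quadruple $\pi=(Y(0),b,\bZ,u)$, where $Y(0)$ is known at time $0$, the other entries are progressively measurable, $u$ is $U$-valued, and
\[
\|\pi\|^2=\EE\Big[|Y(0)|^2+\int_0^T(|b|^2+|\bZ|^2+|u|^2)ds\Big]<\infty .
\]
A plan defines $Y=Y(0)+\int b\,ds+\int\bZ\,d\bW$, and hence $\Theta$ and $\mu$. Its \emph{signature} $\fS(\pi)$ consists of
\begin{equation}\label{eq:sig}
\begin{aligned}
\Lambda(\pi)&=\Law\big(\tau,W_{[\tau]},\Theta(\tau),\mu(\tau),b(\tau)\big),& \Lambda^0(\pi)&=\Law(Y(0)),\\
\Lambda^T(\pi)&=\Law(W,Y(T)),& \cE(\pi)&=\EE\int_0^T\langle S\bZ,\bZ\rangle ds.
\end{aligned}
\end{equation}
For a control $u$, the solution of the state equation is a plan $\pi^u$. We call $\Lambda(u)=\Lambda(\pi^u)$ the \emph{occupation law} of $u$.

Let $\pi_k$ be plans, possibly in different models. We say that they \emph{converge} to $\fS=(\Lambda,\Lambda^0,\Lambda^T,\cE)$ if $\sup_k\|\pi_k\|<\infty$, the three laws converge weakly, and $\cE(\pi_k)\to\cE$. They converge \emph{regularly} if in addition
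\begin{equation}\label{eq:regular}
\limsup_k\int|\zeta|^2d\Lambda(\pi_k)\le\int|\zeta|^2d\Lambda .
\end{equation}
Given weak convergence, \eqref{eq:regular} is equivalent to convergence of these second moments. It is also equivalent to uniform integrability of $|Z_k(\tau)|^2+|u_k(\tau)|^2$. Neither notion of convergence is affected by perturbations of $\pi_k$ that tend to zero in norm.

\section{Main results}\label{sec3}

\begin{theorem}\label{th:main}
Let (H1) and (H2) hold. Then
\[
\lim_{N\to\infty}V_N=V_c .
\]
Moreover, the following statements hold.
\begin{itemize}
\item[(i)] If $J_N(u^N)-V_N\to0$, then the occupation laws $\Lambda(u^N)$ are tight. Each of their limit points is the limit of the occupation laws of a minimizing sequence for Problem (CN).
\item[(ii)] Conversely, suppose that the occupation laws of a minimizing sequence for Problem (CN) converge to $\Lambda$. Then there are controls $u^N$ with $J_N(u^N)-V_N\to0$ and $\Lambda(u^N)\to\Lambda$.
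\end{itemize}
\end{theorem}

A control for Problem (MF) is also a control for Problem (CN), with $Z^0=0$. Hence $V_c\le V$. The next result shows that this inequality can be strict. In it, $\bar y$ is the first component of $\bar\mu$.

\begin{theorem}\label{th:gap}
Let $n=m=1$ and $U=\RR$. For constants $G,S\ge0$, take
\[
f=u,\qquad \xi=0,\qquad L=u^2+(1-|\bar y|)^2,\qquad g=Gy^2,
\]
and put
\[
v(k)=2\tanh(T/2)-\frac{\tanh^2(T/2)}{k+\coth T}.
\]
Then $V=v(G)$, whereas $V_N=V_c=v(G\wedge S)$ for every $N$. In particular, $V_c<V$ if and only if $S<G$. Moreover, every control for Problem (N) satisfies
\begin{equation}\label{eq:nochaos}
2\int_0^T\Big[\Var\Big(\frac1N\sum_{i=1}^NY^i(s)\Big)\Big]^{1/2}ds\ge V-J_N(u).
\end{equation}
\end{theorem}

Thus, when $S<G$, the empirical mean stays random along every asymptotically optimal sequence, and propagation of chaos fails.

For the last result, consider affine generators
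\begin{equation}\label{eq:affine}
f=f_0(s,w)+A(s,w)\theta+\bar A(s,w)\bar\mu,
\end{equation}
with bounded coefficients and $A\theta=A_1y+A_2z+A_3u$. By the \emph{LQ case} we mean \eqref{eq:affine} with $f_0=0$ and $U=\RR^m$, together with
\[
g=\langle Gy,y\rangle,\qquad L+\langle Sz,z\rangle=\langle M(s,w)\theta,\theta\rangle+\langle\bar M(s,w)\bar\mu,\bar\mu\rangle .
\]
Here $G$, $S$, $M=\diag(M_1,M_2,M_3)$ and $\bar M=\diag(\bar M_1,\bar M_2,\bar M_3)$ are bounded, symmetric and nonnegative, and $M_3\ge\delta I_m$. This covers the problem of \cite{XXY}, with any weight $S$ on the off-diagonal integrands.

\begin{theorem}\label{th:convex}
Let (H1) hold.
\begin{itemize}
\item[(i)] Suppose that (H2) and \eqref{eq:affine} hold, $U$ is convex, $L$ is a convex function of $(\theta,\bar\mu)$, and $g$ is a convex function of $(y,\bar\nu)$. Then $\lim_NV_N=V_c=V$.
\item[(ii)] In the LQ case, let $u^*$ be the optimal control for Problem (MF), and let $u^{*i}$ be its copy driven by $W^i$. There is a constant $C$, independent of $N$, such that every control for Problem (N) satisfies
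\begin{equation}\label{eq:rate}
\frac\delta2\|u-u^*\|_N^2-\frac CN\le J_N(u)-V\le C\|u-u^*\|_N^2+\frac CN,
\end{equation}
where $\|u-u^*\|_N^2=\frac1N\sum_i\EE\int_0^T|u^i-u^{*i}|^2ds$. In particular $|V_N-V|\le C/N$, and this order cannot be improved in general.
\end{itemize}
\end{theorem}

\begin{remark}
Both additions in Problem (CN) are needed. The proof of \eqref{eq:nochaos} shows that, in Theorem \ref{th:gap}, a label without $W^0$ cannot bring the cost below $V$. To see that the label is needed, take $n=m=1$, $U=\RR$, $f=u$, $\xi=0$, $L=u^2$, $S=0$, $g=(1-|y-\bar\nu|)^2$ and $T>1$. Without a label, $Y(0)$ is deterministic and the cost is at least $1$. The control $u=\pm1/T$, with a fair sign read from the label, costs $1/T$.

Theorem \ref{th:main} gives no rate and does not assert that the infima are attained. It does not cover a random weight $S$, or costs that are unbounded below.
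\end{remark}

The proof of Theorem \ref{th:main} has two steps.

\medskip
\noindent\textbf{Step 1: From plans to solutions.} Call $\fS=(\Lambda,\Lambda^0,\Lambda^T,\cE)$ \emph{consistent} if $b=f(s,w,\theta,\mu)$ holds $\Lambda$-a.s.\ and $y=\xi(w)$ holds $\Lambda^T$-a.s. Put
\[
\cJ(\fS)=\int g(y,\Lambda^0)\,\Lambda^0(dy)+T\int L\,d\Lambda+\cE .
\]
In each model, the cost of a control $u$ equals $\cJ(\fS(\pi^u))$.

\begin{lemma}\label{lem:repair}
Let (H1) and (H2) hold. Suppose that plans $\pi_k$, with controls $u_k$, converge regularly to a consistent $\fS$. Then $\Lambda(u_k)\to\Lambda$ and $\limsup_k\cJ(\fS(\pi^{u_k}))\le\cJ(\fS)$.
\end{lemma}

\noindent\textbf{Step 2: Moving plans between the models.} The next two lemmas do not involve $f$, $\xi$, $L$ or $g$. The weight $S$ is as in (H2).

\begin{lemma}\label{lem:up}
For every plan $\pi$ in model (CN), there are plans $\pi^N$ in model (N) that converge regularly to $\fS(\pi)$.
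\end{lemma}

\begin{lemma}\label{lem:down}
Suppose that plans $\pi^N$ in model (N) converge to $\fS$ as $N\to\infty$ along a subsequence. Then there are plans in model (CN) that converge regularly to $\fS$.
\end{lemma}

\section{The proof to Theorem \ref{th:main}}\label{sec4}

\noindent\textit{Proof of Lemma \ref{lem:repair}:}
Mark the components of $\pi^{u_k}$ with a prime. Set
\[
r_k=b_k-f(\cdot,W,\Theta_k,\mu_k),\qquad e_k=Y_k(T)-\xi(W).
\]
The laws of $(\tau,W_{[\tau]})$ and of $W$ do not depend on $k$. By Lemma \ref{lem:stable} and consistency, $r_k(\tau)$ and $e_k$ tend to $0$ in probability. They are bounded in $L^2$, so they tend to $0$ in $L^{3/2}$. Lemma \ref{lem:Lp} with $p=3/2$ gives
\[
d_k:=\sup_s|Y_k'-Y_k|+\Big(\int_0^T|\bZ_k'-\bZ_k|^2ds\Big)^{1/2}\longrightarrow0\quad\text{in }L^{3/2}.
\]
Hence $|\Theta_k'-\Theta_k|$, $\cW(\mu_k',\mu_k)$ and $|b_k'-b_k|$, evaluated at $\tau$, tend to $0$ in $L^1$. So the three laws of $\pi^{u_k}$ converge to $\Lambda$, $\Lambda^0$ and $\Lambda^T$.

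Next we claim that the variables
\begin{equation}\label{eq:UI}
\sup_s|Y_k'(s)|^2+\int_0^T|\bZ_k'|^2ds
\end{equation}
are uniformly integrable. Fix $\varepsilon>0$. By regularity there is a level $a$, independent of $k$, such that $u_k\one_{\{|u_k|\le a\}}$ and $\xi\one_{\{|\xi|\le a\}}$ are within $\varepsilon$ of $u_k$ and $\xi$ in $L^2$. By Lemma \ref{lem:Lp}, the solutions for these truncated data are bounded in $\|\cdot\|_3$, and they lie within $C\varepsilon$ of $(Y_k',\bZ_k')$ in $\|\cdot\|_2$. This proves the claim.

Since $d_k\to0$ in probability, it follows that
\[
\EE\int_0^T\big|\bZ_k'-\one_{\{d_k\le1\}}\bZ_k\big|^2ds\le\EE\big[d_k^2\one_{\{d_k\le1\}}\big]+\EE\Big[\one_{\{d_k>1\}}\int_0^T|\bZ_k'|^2ds\Big]\longrightarrow0 .
\]
This has two consequences. First, because $S\ge0$, we get $\limsup_k\cE(\pi^{u_k})\le\cE$. Second, $|Z_k'(\tau)|^2$ is uniformly integrable, because $|Z_k(\tau)|^2$ is.

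Together with \eqref{eq:UI}, this shows that $|\Theta_k'(\tau)|^2$ is uniformly integrable. By the conditional Jensen inequality, so is $|\mu_k'(\tau)|^2$. The growth bound in (H2) and Lemma \ref{lem:stable} now give $\int L\,d\Lambda(u_k)\to\int L\,d\Lambda$. Finally, $\Law(Y_k'(0))\to\Lambda^0$ in $\cP_1(\RR^n)$, and $|Y_k'(0)|^2$ is uniformly integrable. Hence the terms containing $g$ converge as well.
\qed

\medskip
\noindent\textit{Proof of Lemma \ref{lem:up}:}
A plan in (CN) is a square-integrable function of $\vartheta$ with values in the separable space of plans that depend only on $(W,W^0)$. It can therefore be approximated in norm by step functions of $\vartheta$. By a diagonal argument, we may assume that $\pi$ depends on $\vartheta$ only through a \emph{type} $\lceil k\vartheta\rceil\in\{1,\dots,k\}$.

Assign these types cyclically to the agents $i<N$. Agent $i$ uses the plan of its type with $(W^i,W^N)$ in place of $(W,W^0)$. Thus $Z^{ii}$ is a copy of $Z$, $Z^{iN}$ is a copy of $Z^0$, and the other $Z^{ij}$ vanish. Agent $N$ uses the zero plan.

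Given $(\tau,W^N)$, the variables $\Theta^i(\tau)$, $i<N$, are independent, and those of one type are identically distributed. The frequency of each type tends to $1/k$. Let $\mu$ be the conditional law of $\pi$, evaluated at $W^0=W^N$. The law of large numbers in $\cP_1(\DD)$ gives $\cW(\mu^N(\tau),\mu(\tau))\to0$ in probability.

Once $\mu^N$ is replaced by $\mu$, each entry of \eqref{eq:sig} is an average over the types plus a contribution of weight $1/N$ from agent $N$. The same is true of the squared norm and of the second moment of $\zeta$. All of these converge to the corresponding quantities for $\pi$.
\qed

\medskip
\noindent\textit{Proof of Theorem \ref{th:main}:}
Let $u$ be a control for Problem (CN). Its signature is consistent. Lemmas \ref{lem:up} and \ref{lem:repair} give controls $u^N$ with
\begin{equation}\label{eq:recovery}
\limsup_NJ_N(u^N)\le J_c(u),\qquad \Lambda(u^N)\to\Lambda(u).
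\end{equation}
Hence $\limsup_NV_N\le V_c<\infty$.

Now let $u^N$ be any controls with $J_N(u^N)-V_N\to0$. By (H2) and Lemma \ref{lem:Lp}, the plans $\pi^{u^N}$ are bounded in norm. Sets of measures with uniformly bounded second moments are relatively compact in $\cP_1(\DD)$. So the three laws in \eqref{eq:sig} are tight, and every subsequence has a further subsequence along which $\pi^{u^N}$ converges to some $\fS$.

By Lemma \ref{lem:stable}, $\fS$ is consistent. Since $L$ and $g$ are bounded below, the same lemma and Fatou's lemma give $\cJ(\fS)\le\liminf J_N(u^N)$ along this subsequence. By Lemmas \ref{lem:down} and \ref{lem:repair}, there are controls $\hat u_k$ for Problem (CN) with $\Lambda(\hat u_k)\to\Lambda$ and
\[
V_c\le\limsup_kJ_c(\hat u_k)\le\cJ(\fS)\le\liminf V_N\le\limsup V_N\le V_c,
\]
where the limits in $N$ are taken along the subsequence. This proves $V_N\to V_c$ and (i).

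For (ii), apply \eqref{eq:recovery} to the $k$-th member of the minimizing sequence, and let $k=k(N)$ tend to infinity slowly enough.
\qed

\section{Replacing $N$ agents by one}\label{sec5}

This section proves Lemma \ref{lem:down}. We construct a single agent who, at each instant, imitates a randomly chosen nearby member of the population. Its weights come from smoothing the empirical measure. This device is familiar from mimicking and superposition theorems \cite{Gy,Fi,LSZ}, and Djete \cite{Dj} used regularization of this kind in forward mean-field control.

There is an additional difficulty here. The generator and the cost depend on the integrand against the agent's own noise. We must therefore extract an own noise that is exactly independent of $W^1,\dots,W^N$, and whose integrand stays close to the diagonal entry $Z^{ii}$ of the agent being imitated.

We first describe the intermediate object. Let $X_0$ be a random vector. Let $B$, $\beta$ and $\Gamma$ be Brownian motions of dimensions $N$, $N$ and $d$, all four being independent. Only $B$ is regarded as common. A \emph{mixed plan} consists of a square-integrable function $Y(0)$ of $X_0$ and of bounded processes
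\[
p_i>0,\quad b_i\in\RR^n,\quad z_i\in\RR^n,\quad u_i\in U\quad(1\le i\le N),\qquad \eta\in\RR^{n\times(N+d)},
\]
with $\sum_ip_i=1$. They are progressively measurable for the filtration of $(X_0,B,\beta,\Gamma)$. A mixed plan defines
\begin{equation}\label{eq:mixed}
dY=\sum_ip_ib_i\,ds+\sum_i\sqrt{p_i}\,z_i\,d\beta^i+\eta\,d(B,\Gamma),\qquad W=\sum_i\int_0^\cdot\sqrt{p_i}\,d\beta^i .
\end{equation}
By L\'evy's theorem, $W$ is a Brownian motion.

Given $\tau$ and all the above variables, draw an index $\iota$ with probabilities $p_i(\tau)$. The three laws of the mixed plan are defined by \eqref{eq:sig}, with
\[
\Theta(\tau)=(Y(\tau),z_\iota(\tau),u_\iota(\tau)),\qquad b(\tau)=b_\iota(\tau),\qquad \mu(\tau)=\Law(\Theta(\tau)\mid\tau,B).
\]
In $\cE$ and in the norm, we replace $\bZ\bZ^\top$ by $\sum_ip_iz_iz_i^\top+\eta\eta^\top$, and $|b|^2+|u|^2$ by $\sum_ip_i(|b_i|^2+|u_i|^2)$.

The next lemma is a chattering argument in the spirit of \cite{EKNJ}. A private random shift keeps different agents from switching in unison, and all the auxiliary noises are encoded in $W^0$.

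\begin{lemma}\label{lem:chatter}
For every mixed plan $\tilde\pi$, there are plans in model (CN) that converge regularly to $\fS(\tilde\pi)$ and whose norms tend to $\|\tilde\pi\|$.
\end{lemma}

\begin{proof}
Let $h=2^{-k}T$ and $I_l=[lh,(l+1)h)$, and write $\Delta_l$ for an increment over $I_l$. Call a mixed plan \emph{simple} if its coefficients are constant on each $I_l$, with values that are Borel functions of $X_0$ and of the increments $\Delta_j(B,\beta,\Gamma)$, $j<l$.

The coefficients of any mixed plan are limits in $ds\otimes d\PP$-measure of uniformly bounded simple ones. Along such an approximation, $Y$ and $W$ converge uniformly in $L^2$, and the indices $\iota$ can be coupled so as to agree with probability tending to one. Hence the signatures, the norms and the second moments of $\zeta$ converge. We may therefore assume that $\tilde\pi$ is simple. It is then also simple for every finer dyadic mesh $h$.

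Fix such a mesh and an integer $H$. In model (CN), construct three independent variables from $\vartheta$: a copy of $X_0$, a uniform $\upsilon\in[0,1)$, and a uniform $j_*\in\{1,\dots,H\}$. Choose $N+Hd$ deterministic functions $e_\alpha:[0,T]\to\{-1,1\}$ that are mutually orthogonal on each $I_l$, for instance rescaled Rademacher functions. The integrals $\int_{I_l}e_\alpha\,dW^0$ are independent $\mathcal N(0,h)$ variables. Group them into vectors
\[
\Delta_lB\in\RR^N,\qquad \Delta_l\Gamma^{(1)},\dots,\Delta_l\Gamma^{(H)}\in\RR^d,
\]
and put $\Delta_l\Gamma=\Delta_l\Gamma^{(j_*)}$. Let $e(s)\in\{-1,1\}^{N+d}$ list the functions that produce $\Delta_lB$ and $\Delta_l\Gamma^{(j_*)}$.

Take for $Y(0)$ the same function of $X_0$ as in $\tilde\pi$, and proceed by induction on $l$. Compute the coefficients for $I_l$ from $X_0$ and the earlier increments, using the Borel functions that define $\tilde\pi$. For $s\in I_l$, put $\iota(s)=i$ when the fractional part of $\upsilon+s/h$ lies in $[\sum_{j<i}p_j,\sum_{j\le i}p_j)$. Then set
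\[
(b,Z,u)(s)=(b_{\iota(s)},z_{\iota(s)},u_{\iota(s)}),\qquad Z^0(s)=\eta\,e(s),\qquad
\Delta_l\beta^i=\frac1{\sqrt{p_i}}\int_{I_l}\one_{\{\iota(s)=i\}}dW(s).
\]
This defines a plan in (CN), and $(b,Z,Z^0,u)$ is bounded uniformly in $h$ and $H$.

Given $\vartheta$, $W^0$ and $W_{[lh]}$, the sets $\{s\in I_l:\iota(s)=i\}$ are fixed and disjoint, with lengths $p_ih$. Hence the vectors $\Delta_l\beta$ are independent $\mathcal N(0,hI_N)$ variables, independent of $(\vartheta,W^0)$. This has three consequences.
\begin{itemize}
\item[(a)] The array $(X_0,\Delta B,\Delta\beta,\Delta\Gamma)$ has the same law as in $\tilde\pi$. At the grid points, $Y$ and $W$ are the same functions of this array as in \eqref{eq:mixed}.
\item[(b)] The shift $\upsilon$ is independent of $(X_0,j_*,W^0,\Delta\beta)$. So, for each fixed $s$, the conditional probability of $\{\iota(s)=i\}$ given these variables is $p_i$.
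\item[(c)] For $s\in I_l$, the law of $(Y(lh),Z(s),u(s))$ given $W^0$ is
\[
\frac1H\sum_{j=1}^H\nu_l(\Delta B,\Delta\Gamma^{(j)}),
\]
where $\nu_l(\Delta B,\Delta\Gamma)$ is the law of the corresponding variable in $\tilde\pi$ given $(\Delta B,\Delta\Gamma)$.
\end{itemize}
As $H\to\infty$, the average in (c) converges in $\cP_1(\DD)$, in probability, to the conditional law in $\tilde\pi$ given $\Delta B$. This is also the conditional law given $B$. Choose $H=H(h)$ so that, for each $l$, the distance exceeds $h$ with probability at most $h$.

Now let $h\to0$. In both plans, $Y(s)-Y(lh)=O(\sqrt h)$ in $L^2$ for $s\in I_l$. In both plans, the uniform distance between $W$ and its piecewise linear interpolation tends to $0$ in probability. Together with (a)--(c), this proves that the three laws converge.

Finally, orthogonality of the $e_\alpha$ gives
\[
\int_{I_l}\big(ZZ^\top+Z^0Z^{0\top}\big)ds=h\Big(\sum_ip_iz_iz_i^\top+\eta\eta^\top\Big).
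\]
So the norms of the two plans are equal, and so are the second moments of $\zeta$. The values of $\cE$ are equal if $S$ is replaced by its averages over the intervals $I_l$. These averages converge to $S$ in $L^1(0,T)$ and the integrands are uniformly bounded, so $\cE$ converges too.
\end{proof}

\noindent\textit{Proof of Lemma \ref{lem:down}:}
By Lemma \ref{lem:chatter} and a diagonal argument, it suffices to construct mixed plans $\tilde\pi^N$ that converge regularly to $\fS$. Write $B=(W^1,\dots,W^N)$. Let $(Y^i,b^i,\bZ^i,u^i)$ be the components of $\pi^N$, and put $\zeta^i=(Z^{ii},u^i)$.

We first change $\pi^N$ by at most $1/N$ in norm. After this change, we may assume that $b^i,\bZ^i,u^i$ are bounded and constant on the intervals of a deterministic partition, with values that are Borel functions of $B$ at the partition points already reached. The bound and the partition may depend on $N$.

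\medskip
\noindent\textbf{Step 1: The weights.}
For an integer $q$, put $D=n+q$ and $r_l=lT/q$, and add the points $r_l$ to the partition. Define
\[
X^i(t)=\big(Y^i(t),B^i(t\wedge r_1),\dots,B^i(t\wedge r_q)\big)\in\RR^D .
\]
Then $dX^i=a^i\,dt+\sum_j\sigma^{ij}dB^j$ with bounded step coefficients. Let
\[
\varphi(x)=\prod_{l=1}^D\frac{q}{\pi\cosh(qx_l)},\qquad
\rho_t(x)=\frac1N\sum_i\varphi(x-X^i(t)),\qquad
p_i(t,x)=\frac{\varphi(x-X^i(t))}{N\rho_t(x)} .
\]
The function $\varphi$ is a probability density, and $\int|x|^2\varphi\,dx\le CD/q^2$. All derivatives of $\log\varphi$ of order at least one are bounded.

We have $\sum_ip_i^2\le\max_ip_i\le1$ and $\rho_tp_i\le\|\varphi\|_\infty/N$. Hence, for every $\varrho>0$,
\[
\EE\int\rho_t\sum_ip_i^2\,dx\le\frac{(2\varrho)^D\|\varphi\|_\infty}{N}+\frac1{\varrho^2}\,\EE\int|x|^2\rho_t\,dx .
\]
For fixed $q$, the last expectation is bounded uniformly in $t$ and $N$. So the left side tends to $0$ as $N\to\infty$, uniformly in $t$. We can therefore let $q=q_N\to\infty$ so slowly that
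\begin{equation}\label{eq:kappa}
\kappa=\kappa_N:=\Big(\sup_t\EE\int\rho_t\sum_ip_i^2\,dx\Big)^{1/2}\longrightarrow0 .
\end{equation}
Since $\Lambda(\pi^N)\to\Lambda$, we can also let $R=R_N\to\infty$ so slowly that
\begin{equation}\label{eq:R}
\int(|\zeta|\wedge R_N)^2d\Lambda(\pi^N)\longrightarrow\int|\zeta|^2d\Lambda<\infty .
\end{equation}
Put
\[
\ell_i=\frac{p_i}{\kappa}+\frac{|\zeta^i|}{R},\qquad c_i=(1+\ell_i^2)^{-1/2}.
\]
Then
\begin{equation}\label{eq:c}
0\le1-c_i\le\ell_i\wedge1,\qquad c_ip_i\le\kappa,\qquad c_i|\zeta^i|\le R .
\end{equation}

\medskip
\noindent\textbf{Step 2: The imitating agent.}
The density $\rho_0$ is deterministic. Take $X_0$ with density $\rho_0$, and Brownian motions $\beta^i$, $\tilde\beta^i$ and $\gamma^{ij}$ $(i\ne j)$. All of these are independent of each other and of $B$. With $\bar\sigma^j=\sum_ip_i\sigma^{ij}$, solve
\begin{equation}\label{eq:tag}
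\left\{\begin{aligned}
dX&=\sum_ip_ia^i\,dt+\sum_j\bar\sigma^j\,dB^j+\sum_{i,j}\sqrt{p_i}\,(\sigma^{ij}-\bar\sigma^j)\,d\gamma^{ij},\qquad X(0)=X_0,\\
d\gamma^{ii}&:=c_i\,d\beta^i+\ell_ic_i\,d\tilde\beta^i .
\end{aligned}\right.
\end{equation}
All coefficients are evaluated at $(t,X(t))$. The $x$-derivatives of $\log p_i$ of order at least one are bounded. Hence the coefficients are bounded and have bounded $x$-derivatives of all orders, and \eqref{eq:tag} has a unique strong solution. Since $c_i^2+\ell_i^2c_i^2=1$, we have
\begin{equation}\label{eq:bracket}
d\langle X,B^j\rangle=\sum_ip_i\sigma^{ij}\,dt,\qquad d\langle X\rangle=\sum_ip_i\sum_j\sigma^{ij}(\sigma^{ij})^\top dt .
\end{equation}
We claim that
\begin{equation}\label{eq:mimic}
\Law(X(t)\mid B)=\rho_t(x)\,dx\qquad\text{for every }t\in[0,T].
\end{equation}

Take any refinement $(t_l)$ of the partition that contains $t$, and let $\cH_l=\sigma(B(t_0),\dots,B(t_l))$. We show by induction that $X(t_l)$ has conditional density $\rho_{t_l}$ given $\cH_l$. This is true for $l=0$.

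Suppose it holds for $l$, and condition on $\cH_l$. On $[t_l,t_{l+1})$ the quantities $a^i,\sigma^{ij},\zeta^i$ are then constants. With $\hat B=B-B(t_l)$, we have
\[
X^i(s)=X^i(t_l)+a^i(s-t_l)+\sum_j\sigma^{ij}\hat B^j(s).
\]
So $(\hat B,X)$ is a Markov diffusion whose coefficients are smooth and bounded, with bounded derivatives. By \eqref{eq:bracket}, its generator is $\sum_ip_i\cL^i$, where $\cL^i$ is the constant-coefficient generator of $(\hat B,X^i)$.

For $\psi\in C_c^\infty(\RR^N\times\RR^D)$, let $\Psi(s,\cdot)$ be the expectation of $\psi(\hat B(t_{l+1}),X(t_{l+1}))$ as a function of the state at time $s$. Then $\Psi$ is of class $C^{1,2}$ with bounded derivatives, and $(\partial_s+\sum_ip_i\cL^i)\Psi=0$. This is Kolmogorov's backward equation, which for such coefficients requires no ellipticity \cite[Chapter 5]{Fr}.

Apply It\^o's formula to $\Psi(s,\hat B(s),X^i(s)+y)$, integrate against $\varphi(y)dy$, and average over $i$. We find that the process $\int\Psi(s,\hat B(s),x)\rho_s(x)dx$ has drift
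\[
\frac1N\sum_i\int\varphi(x-X^i(s))\,(\partial_s+\cL^i)\Psi\,dx=\int\rho_s\Big(\partial_s+\sum_ip_i\cL^i\Big)\Psi\,dx=0 .
\]
Using the induction hypothesis, we obtain
\[
\EE\big[\psi(\hat B(t_{l+1}),X(t_{l+1}))\mid\cH_l\big]=\int\Psi(t_l,0,x)\rho_{t_l}(x)dx
=\EE\Big[\int\psi(\hat B(t_{l+1}),x)\rho_{t_{l+1}}(x)dx\Bigm|\cH_l\Big].
\]
The density $\rho_{t_{l+1}}$ is measurable with respect to $\cH_{l+1}=\cH_l\vee\sigma(\hat B(t_{l+1}))$, so the induction is complete. Refining the partition gives the conditional law given $B$ up to time $t$. Later increments of $B$ are independent of that past and of $X(t)$, and \eqref{eq:mimic} follows.

By \eqref{eq:mimic}, an index $\iota$ drawn with probabilities $p_i(t,X(t))$ satisfies
\begin{equation}\label{eq:joint}
\PP(\iota=i,\ X(t)\in dx\mid B)=\frac1N\,\varphi(x-X^i(t))\,dx .
\end{equation}
Thus $\iota$ is uniform and independent of $B$, and $X(t)-X^\iota(t)$ has density $\varphi$.

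\medskip
\noindent\textbf{Step 3: The mixed plan.}
Let $Y$ be the first $n$ coordinates of $X$, and let $\Gamma$ collect the $\tilde\beta^i$ and the $\gamma^{ij}$ with $i\ne j$. Put $\bar Z^j=\sum_kp_kZ^{kj}$, and define
\[
b_i=b^i,\qquad z_i=c_i(Z^{ii}-\bar Z^i),\qquad u_i=u^i\one_{\{|\zeta^i|\le R\}} .
\]
Then $Y$ has the form \eqref{eq:mixed}, where $\eta$ collects the coefficients of $B$ and $\Gamma$ in \eqref{eq:tag}. This is the mixed plan $\tilde\pi^N$.

By \eqref{eq:bracket},
\[
\sum_ip_iz_iz_i^\top+\eta\eta^\top=\sum_ip_i\bZ^i(\bZ^i)^\top ,
\]
and \eqref{eq:joint} gives $\EE[p_i\mid B]=1/N$. Hence $\cE(\tilde\pi^N)=\cE(\pi^N)$, and the norms $\|\tilde\pi^N\|$ are bounded.

By \eqref{eq:joint} again, the vector
\begin{equation}\label{eq:original}
\big(\tau,B^\iota_{[\tau]},\Theta^\iota(\tau),\mu^N(\tau),b^\iota(\tau)\big)
\end{equation}
has law $\Lambda(\pi^N)$. We compare it with the vector that defines $\Lambda(\tilde\pi^N)$. Their first and last entries coincide. In the rest of this step, all processes are evaluated at $\tau$.

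First, $\EE|Y-Y^\iota|^2\le\EE|X-X^\iota|^2\le CD/q^2\to0$. Next, \eqref{eq:kappa} gives $\EE p_\iota\le\kappa^2$, and so
\begin{equation}\label{eq:ell}
\EE(1-c_\iota)\le\EE\ell_\iota\le\kappa+C/R\longrightarrow0 .
\end{equation}
By \eqref{eq:c} and Jensen's inequality,
\begin{equation}\label{eq:offdiag}
\EE|c_\iota\bar Z^\iota|^2=\EE\sum_ip_ic_i^2|\bar Z^i|^2\le\kappa\,\EE\sum_i|\bar Z^i|^2\le\kappa\,\EE\sum_kp_k|\bZ^k|^2\le C\kappa .
\end{equation}
Thus the off-diagonal integrands contribute asymptotically nothing to the integrand of the agent's own noise.

From \eqref{eq:ell}, \eqref{eq:offdiag} and the Cauchy--Schwarz inequality, $\EE|z_\iota-Z^{\iota\iota}|\to0$. Also $\EE|u_\iota-u^\iota|\le C/R$. Hence $\EE|\Theta-\Theta^\iota|\to0$. The measures $\mu$ and $\mu^N$ are the laws of $\Theta$ and $\Theta^\iota$ given $(\tau,B)$. Therefore
\[
\EE\,\cW(\mu,\mu^N)\le\EE|\Theta-\Theta^\iota|\longrightarrow0 .
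\]
Finally, \eqref{eq:c} and the definition of $u_i$ give $|(c_iZ^{ii},u_i)|\le|\zeta^i|\wedge R$. Together with \eqref{eq:R} and \eqref{eq:offdiag}, this proves \eqref{eq:regular}.

\medskip
\noindent\textbf{Step 4: The own noise.}
It remains to compare $W=\sum_i\int\sqrt{p_i}\,d\beta^i$ with $B^\iota$. Let $\hat W$ be the last coordinate of $X-X_0$. For this coordinate, $a^i=0$, $\sigma^{ij}=\one_{\{i=j\}}$ and $\bar\sigma^j=p_j$. So $\hat W$ is a Brownian motion, and
\[
d\langle\hat W,W\rangle=\sum_ip_ic_i(1-p_i)\,dt .
\]
By Doob's inequality and \eqref{eq:ell},
\[
\EE\sup_t|\hat W(t)-W(t)|^2\le8T\,\EE\big[1-c_\iota(1-p_\iota)\big]\le8T\,\EE[\ell_\iota+p_\iota]\longrightarrow0 .
\]

The $(n+l)$-th coordinate of $X(t)-X_0$ equals $\hat W(t\wedge r_l)$. The last $q$ coordinates of every $X^i(0)$ vanish, so those of $X_0$ have total second moment at most $CD/q^2$. Combining these facts with the bound on $X(\tau)-X^\iota(\tau)$, we get
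\[
\max_{l\le q}|W(\tau\wedge r_l)-B^\iota(\tau\wedge r_l)|\longrightarrow0\quad\text{in }L^2 .
\]
Both $W$ and $B^\iota$ have the Wiener law, and the mesh $T/q$ tends to $0$. Hence $\|W_{[\tau]}-B^\iota_{[\tau]}\|_\infty\to0$ in probability.

Every entry of \eqref{eq:original} has now been matched, so $\Lambda(\tilde\pi^N)\to\Lambda$. Drawing $\iota$ at time $T$ in \eqref{eq:joint} shows in the same way that $(W,Y(T))$ is close in probability to $(B^\iota,Y^\iota(T))$. Drawing it at time $0$ shows that $Y(0)$ is close to $Y^\iota(0)$. So the other two laws converge as well, and $\tilde\pi^N$ converges regularly to $\fS$.
\qed

\section{The proofs to Theorems \ref{th:gap} and \ref{th:convex}}\label{sec6}

\noindent\textit{Proof of Theorem \ref{th:gap}:}
Put $a(t)=\coth(T-t)$ and $c(t)=\tanh\frac{T-t}2$. Consider the minimum of $\int_t^T[\dot\phi^2+(1-\phi)^2]ds$ over deterministic paths with $\phi(t)=x$ and $\phi(T)=0$. Solving the Euler equation $\ddot\phi=\phi-1$ shows that it equals
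\[
F(t,x)=a(t)x^2-2c(t)x+2c(t).
\]
One checks that $F_t-\frac14F_x^2+(1-x)^2=0$. For $k\ge0$, the function $kx^2+F(t,x)$ is minimized at $x_k(t)=c/(k+a)\in(0,1)$. Its minimum is $v_k(t)=2c-c^2/(k+a)$, and $v_k(0)=v(k)$.

In any of the models, let $\alpha$, $\bar u$ and $\bar\bZ$ be the conditional means, given the common coordinates, of $Y$, of $u$, and of the integrand of the common Brownian motions. Then $\alpha$ has drift $\bar u$ and martingale integrand $\bar\bZ$. Also $\alpha(0)$ is deterministic and $\alpha(T)=0$. By Jensen's inequality, the cost is at least
\begin{equation}\label{eq:reduced}
G\alpha(0)^2+\EE\int_0^T\big[\bar u^2+(1-|\alpha|)^2+S|\bar\bZ|^2\big]ds .
\end{equation}

Let $\phi=\EE\alpha$. Then $\EE\bar u^2\ge\dot\phi^2$ and $\EE(1-|\alpha|)^2\ge(1-|\phi|)^2-2(\Var\alpha)^{1/2}$. Apply the definition of $F$ to the path $|\phi|$. It shows that \eqref{eq:reduced} is at least
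\[
v(G)-2\int_0^T(\Var\alpha)^{1/2}ds .
\]
In model (MF) the variance vanishes, so $V\ge v(G)$. Conversely, take the minimizing path from $x_G(0)$, and use its derivative as a deterministic control. In every model this costs at most $v(G)$. We have proved $V=v(G)$, $V_N\le v(G)$ and \eqref{eq:nochaos}.

Next let $0<h<T$, and let $\phi$ be the minimizing path on $[h,T]$ that starts from $x_S(h)$. Give every agent the control
\[
u^i(s)=\sgn(W^1(h))\,\dot\phi(s)\one_{\{s>h\}}.
\]
Then $Y^i=\sgn(W^1(h))\phi$ on $[h,T]$. On $[0,h]$, $Y^i$ is a martingale that starts at $0$ and is bounded by $1$. The cost is therefore at most
\[
h+Sx_S(h)^2+F(h,x_S(h))=h+v_S(h).
\]
Letting $h\to0$ gives $V_N\le v(S)$.

For the lower bound, let $k=G\wedge S$, and define on $[0,T)\times\RR$
\[
\tilde F(t,x)=v_k(t)-kx^2+(k+a(t))\big((|x|-x_k(t))^+\big)^2 .
\]
This function is $C^1$ with a locally Lipschitz gradient, and $\tilde F+kx^2$ is convex in $x$. We claim that
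\begin{equation}\label{eq:sub}
\tilde F_t-\tfrac14\tilde F_x^2+(1-|x|)^2\ge0 .
\end{equation}
For $|x|\ge x_k(t)$ we have $\tilde F(t,x)=F(t,|x|)$, so equality holds. For $|x|\le x_k(t)<1$, the left side equals $\dot v_k-k^2x^2+(1-|x|)^2$. This expression decreases in $|x|$, and by continuity it vanishes at $|x|=x_k(t)$. So \eqref{eq:sub} holds.

Apply It\^o's formula to mollifications of $\tilde F$ in $x$, whose second derivatives are at least $-2k$, and pass to the limit. Using \eqref{eq:sub} and $\tilde F_x\bar u\ge-\frac14\tilde F_x^2-\bar u^2$, we obtain for $t<T$
\[
\tilde F(0,\alpha(0))\le\EE\tilde F(t,\alpha(t))+\EE\int_0^t\big[\bar u^2+(1-|\alpha|)^2+k|\bar\bZ|^2\big]ds .
\]
We have $\tilde F(t,x)\le2c(t)+a(t)x^2$ and $\EE\alpha(t)^2\le(T-t)\,\EE\int_t^T\bar u^2ds$. Hence $\limsup_{t\uparrow T}\EE\tilde F(t,\alpha(t))\le0$. It follows that \eqref{eq:reduced} is at least $k\alpha(0)^2+\tilde F(0,\alpha(0))\ge v(k)$.

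Thus $V_N=v(G\wedge S)$ for every $N$. The data satisfy (H1) and (H2), so Theorem \ref{th:main} gives the same value for $V_c$.
\qed

\medskip
\noindent\textit{Proof of Theorem \ref{th:convex}:}
(i) Take a control for Problem (CN), and put $\hat\Theta(s)=\EE[\Theta(s)\mid W]$. The conditional mean $\bar\mu(s)$ is a function of $W^0$, so $\EE[\bar\mu(s)\mid W]=\EE\hat\Theta(s)$. Condition \eqref{eq:CN} on $W$. The integral against $W^0$ disappears, and by \eqref{eq:affine} the process $\hat\Theta=(\hat Y,\hat Z,\hat u)$ solves \eqref{eq:MF}. The control $\hat u$ takes values in $U$ by convexity. Jensen's inequality gives $J(\hat u)\le J_c(u)$. Hence $V\le V_c\le V$, and Theorem \ref{th:main} applies.

(ii) We expand the cost around the mean-field optimum, using the multipliers of \cite{XXY}. The functional $J$ is continuous, quadratic and uniformly convex, so it has a unique minimizer $u^*$. Let $\Theta^*$ be the corresponding triple and $m^*=\EE\Theta^*$. The first-order condition (\cite[Theorem 3.1]{XXY}) says that the square-integrable solution $P$ of
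\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
dP&=(M_1Y^*-A_1^\top P+\lambda_1)ds+(M_2Z^*-A_2^\top P+\lambda_2)dW,\qquad P(0)=GY^*(0),\\
\lambda&=(\lambda_1,\lambda_2,\lambda_3)=\EE[\bar Mm^*-\bar A^\top P],
\end{aligned}\right.
\end{equation}
satisfies $M_3u^*-A_3^\top P+\lambda_3=0$. This last expression is half the gradient of $J$ at $u^*$, so no strict positivity of $M_2$ is needed.

A superscript $i$ on a coefficient, on $P$ or on $\Theta^*$ denotes its copy driven by $W^i$. Put
\[
\varepsilon_1=\frac1N\sum_i\Theta^{*i}-m^*,\qquad \varepsilon_2=\frac1N\sum_i\big(\bar M^im^*-(\bar A^i)^\top P^i\big)-\lambda .
\]
Both are averages of independent, identically distributed centred processes. Hence
\[
\EE\int_0^T(|\varepsilon_1|^2+|\varepsilon_2|^2)ds\le C/N .
\]

Take any control for Problem (N). Put $\Delta^i=\Theta^i-\Theta^{*i}$ and $\Delta Y^i=Y^i-Y^{*i}$, and set
\[
\varrho=\bar\mu^N-m^*=\frac1N\sum_i\Delta^i+\varepsilon_1 .
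\]
The copies $\Theta^{*i}$ solve \eqref{eq:N} up to the residuals $-\bar A^i\varepsilon_1$. By Lemma \ref{lem:Lp}, the difference between the two solutions has $\|\cdot\|_2$-norm at most $C(\|u-u^*\|_N+N^{-1/2})$. The same bound holds for the $L^2$ norm of $\varrho$.

Expand $J_N(u)=V+2\mathcal I+\mathcal Q$ into constant, linear and quadratic parts. The weights are nonnegative and $M_3\ge\delta I_m$, so
\[
\delta\|u-u^*\|_N^2\le\mathcal Q\le C\big(\|u-u^*\|_N^2+1/N\big).
\]
The linear part is
\[
\mathcal I=\frac1N\sum_i\EE\Big\{\langle GY^*(0),\Delta Y^i(0)\rangle+\int_0^T\big[\langle M^i\Theta^{*i},\Delta^i\rangle+\langle\bar M^im^*,\varrho\rangle\big]ds\Big\}.
\]
The process $\Delta Y^i$ has drift $A^i\Delta^i+\bar A^i\varrho$ and vanishes at $T$. The process $P^i$ is driven by $W^i$ alone. So It\^o's formula for $\langle P^i,\Delta Y^i\rangle$, together with \eqref{eq:adj} and the first-order condition, gives
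\[
-\EE\langle GY^*(0),\Delta Y^i(0)\rangle=\EE\int_0^T\big[\langle M^i\Theta^{*i}+\lambda,\Delta^i\rangle+\langle(\bar A^i)^\top P^i,\varrho\rangle\big]ds .
\]
Substitute this into $\mathcal I$. Since $\lambda$ is deterministic and $\EE\varepsilon_1=0$, we get
\[
\mathcal I=\EE\int_0^T\big[-\langle\lambda,\varrho-\varepsilon_1\rangle+\langle\lambda+\varepsilon_2,\varrho\rangle\big]ds=\EE\int_0^T\langle\varepsilon_2,\varrho\rangle ds .
\]
Hence $2|\mathcal I|\le\frac\delta2\|u-u^*\|_N^2+C/N$, which proves \eqref{eq:rate}. Its lower bound gives $V_N\ge V-C/N$. Its upper bound, with $u^i=u^{*i}$, gives $V_N\le V+C/N$.

Finally, take $n=m=1$, $f=0$, $\xi=W(T)$, $L=u^2+\bar y^2$, $g=0$ and $S=0$. Then $V=0$ and $V_N=T^2/(2N)$, so the order $1/N$ is attained.
\qed

\end{document}
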